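\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Private Polynomial Computation Modulo High Prime Powers with Logarithmic Storage Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known Private Computation (PC) schemes for polynomials of degree $G$ with $T$ colluding servers need storage overhead at least $\mu=\min\{G,T\}$. We show that overhead logarithmic in $\mu$ suffices when the data are integers modulo $p^W$, with $p$ a fixed prime and $W$ large, and we prove a matching converse. We consider one-round schemes and arbitrary, possibly non-linear, storage codes applied to each row of the data matrix. The number of rows tends to infinity for each code. As $\mu\to\infty$, the least overhead permitting a positive download rate is $\ln\mu+\ln\ln\mu+O(1)$, and the capacity at overhead $\lambda\ln\mu$ tends to $1/(\lambda\ln\frac{\lambda}{\lambda-1})$ for every $\lambda>1$. The degree may be unbounded. With $\mu=T$, the same overheads and rates are achievable for sufficiently smooth functions of high-precision real data. Over finite fields, in the same model, overhead linear in $\mu$ is necessary.
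\end{abstract}

\section{Introduction}

\subsection{Background and Summary of Results}

In Private Computation (PC) \cite{sunjafar,miro}, a user evaluates a function of data held by $N$ servers while hiding the function from them. Private Information Retrieval \cite{chor} is the case of coordinate projections. The \emph{rate} of a scheme is the size of the output divided by the size of the download. The \emph{storage overhead} is the total amount stored divided by the size of the data.

Karpuk \cite{karpuk}, building on \cite{fghk}, considered non-linear functions with up to $T$ colluding servers. For replicated data he computed arbitrary functions at rate $1-T/N$. For a systematic $[N,K]$ Reed--Solomon code he computed polynomials of degree $G$ at rate $\min\{N-G(K-1)-T,K\}/N$. Further schemes appeared in \cite{raviv,obead,zhu}. The best rate known to us when the number of variables is large is $1-(G(K-1)+T)/N$, due to Zhu, Yan, Tang, and Li \cite{zhu}. For any of these rates to be positive, the overhead $N/K$ must be at least
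\begin{equation}
\mu=\min\{G,T\}.
\end{equation}
In particular, once the degree exceeds $T$, they require as much storage as $T+1$ full copies of the data. This leaves open whether coding can help at all for general non-linear functions.

We show that the answer depends on the arithmetic. The schemes above work over finite fields. There we prove that every row-wise storage code with positive asymptotic rate has overhead $\Omega(\mu)$, and overhead at least $T+1$ if the degree is unbounded (Theorem~\ref{thm:field}). For integers modulo $p^W$ with $W$ large, exponentially less is needed. The optimal overhead is $\ln\mu+\ln\ln\mu+O(1)$, and we determine the limiting tradeoff between overhead and rate as $\mu\to\infty$ (Theorem~\ref{thm:main}). The converse allows non-linear codes, responses, and decoding, within the one-round model of Section~\ref{sec:model}. The construction also evaluates sufficiently smooth real functions to the full precision of the data, with perfect privacy and overhead $O(\ln T)$, when that precision is high (Theorem~\ref{thm:real}). We do not prove a converse for real data.

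The idea is that a polynomial cannot have high degree in most digits of its input. Cut each integer into $E$ blocks, $x=\sum_{i<E}p^{ib}\xi_i$. A product $\xi_{i_1}\cdots\xi_{i_g}$ affects $\phi(x)$ modulo $p^{Eb}$ only if $i_1+\cdots+i_g<E$. We therefore encode block $i$ by a polynomial of degree $i$. Evaluating $\phi$ on the encoded data then gives a polynomial of degree less than $E$, whatever the degree of $\phi$. Block $i$ has overhead $N/(i+1)$, and the logarithm is the resulting harmonic sum.

\subsection{Some Preliminaries}

We fix a prime $p$. Digits, entropies, and $\log$ are in base $p$. We write $[N]=\{1,\ldots,N\}$, and $\star$ denotes the coordinatewise product of vectors.

\subsubsection{Interpolation at Consecutive Integers}

The Lagrange basis polynomials for the nodes $0,\ldots,d$ are $\binom{z}{i}\binom{d-z}{d-i}$. Hence the Lagrange basis polynomials for any set of consecutive integers take integer values on $\Z$.

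\subsubsection{Entropy of Random Subsets}\label{sec:concave}

Let $S(\tau)\subseteq[N]$ contain each element independently with probability $\tau$. For discrete random variables $Z_0,\ldots,Z_N$, with $Z_1,\ldots,Z_N$ of finite entropy given $Z_0$, consider
\begin{equation}
f(\tau)=\Ex\, H(Z_{S(\tau)}\mid Z_0),
\end{equation}
where the expectation is over the set. Its second derivative is a sum of terms $-\Ex\, I(Z_n;Z_{n'}\mid Z_{S(\tau)\setminus\{n,n'\}},Z_0)$, so $f$ is concave. Thus $f(\tau)/\tau$ and $(f(1)-f(\tau))/(1-\tau)$ are non-increasing, and both are at most $f'(0)=\sum_nH(Z_n\mid Z_0)$.

\subsubsection{Iterated Cauchy--Schwarz}

Let $U_1,\ldots,U_g$ be independent. Let $F,f_1,\ldots,f_g$ be complex functions of them, where $|f_i|\le1$ and $f_i$ does not depend on $U_i$. Applying Cauchy--Schwarz once for each $i$, as in \cite{bns}, gives
\begin{equation}\label{eq:bns}
\Big|\Ex\, F\prod_if_i\Big|^{2^g}\le
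\Ex\prod_{\omega\in\{0,1\}^g}F^{\omega}(U_1^{\omega_1},\ldots,U_g^{\omega_g}).
\end{equation}
Here $U_i^0,U_i^1$ are independent copies of $U_i$, and $F^\omega$ is $F$ or $\overline F$ according as $\sum_i\omega_i$ is even or odd.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{Basic Definitions}

Let $\A=\Z/p^W\Z$. We call $W$ the \emph{word length} and number the digits $0,\ldots,W-1$, least significant first.

\begin{definition}
A \emph{storage code} is an injective map $\cC:\A^K\to\Gamma_1\times\cdots\times\Gamma_N$, where the $\Gamma_n$ are finite sets. Its \emph{overhead} is
\begin{equation}
\sigma(\cC)=\frac1{KW}\sum_{n=1}^N\log|\Gamma_n|.
\end{equation}
For $S\subseteq[N]$, we write $\cC_S$ for the components indexed by $S$.
\end{definition}

The data consist of $L$ independent uniform matrices in $\A^{M\times K}$, called \emph{stripes}. Each row of each stripe is encoded with $\cC$, and server $n$ stores the collection $Y_n$ of all $n$th components. The user has a polynomial $\phi\in\A[X_1,\ldots,X_M]$ of degree at most $G$, where $1\le G\le\infty$, and wants $\phi(\bx_k)$ for every column $\bx_k$ of every stripe. Throughout, $T\ge1$.

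\begin{definition}
A \emph{$T$-PC scheme} consists of:
\begin{enumerate}
\item For each $\phi$, discrete random \emph{queries} $Q=(Q_1,\ldots,Q_N)$, independent of the data. For each $\cT\subseteq[N]$ with $|\cT|\le T$, the distribution of $Q_\cT$ does not depend on $\phi$.
\item \emph{Responses} $A=(A_1,\ldots,A_N)$, where $A_n$ is a fixed function of $(Q_n,Y_n)$, such that $\phi$, $Q$, and $A$ determine all desired values.
\end{enumerate}
Its \emph{download} is $D=\sum_nH(A_n\mid Q_n)$, and its \emph{rate} is $KLW/D$.
\end{definition}

By privacy, $D$ does not depend on $\phi$. It is at most the expected number of digits transmitted.

\begin{definition}
Fix $G$ and $T$. Let $C_M(\cC)$ be the supremum of the rates of $T$-PC schemes over all $L$, and let $C(\cC)=\limsup_{M\to\infty}C_M(\cC)$ be the \emph{asymptotic capacity} of $\cC$. Put
\begin{align}
C^*(\sigma)&=\sup\{C(\cC):\sigma(\cC)\le\sigma\},\\
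\sigma^*&=\inf\{\sigma(\cC):C(\cC)>0\},
\end{align}
where $\cC$ ranges over storage codes with any $W$, $K$, and $N$.
\end{definition}

\subsection{The Storage--Rate Tradeoff}

\begin{theorem}\label{thm:main}
As $\mu=\min\{G,T\}\to\infty$, the following hold.
\begin{itemize}
\item[(i)] $\sigma^*=\ln\mu+\ln\ln\mu+O(1)$, with an absolute implied constant.
\item[(ii)] For every fixed $\lambda>1$,
\begin{equation}
C^*(\lambda\ln\mu)\longrightarrow\Big(\lambda\ln\frac{\lambda}{\lambda-1}\Big)^{-1}.
\end{equation}
\end{itemize}
The converse bounds hold for every word length. The achievability bounds hold for all sufficiently large word lengths, uniformly in $M$.
\end{theorem}

\subsection{Comparison with Other Models and Earlier Techniques}

The row-wise encoding and column-wise functions are those of \cite{karpuk}. As in \cite{sunjafar,obead,zhu}, we amortize over stripes, whereas \cite{karpuk,raviv} amortize over several functions of one stripe. We ignore upload cost, since our queries can be reused on every stripe.

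Our storage code combines Lagrange encoding \cite{lcc,raviv} with the unequal protection of priority encoding and multilevel diversity coding \cite{pet,roche}. Our queries are an integer version of those of \cite{zhu}. The new step is to match the protection of a digit to the degree with which it can occur. Coded computation of real functions has been studied through analog interpolation and approximation \cite{analog,moradi}, without this digitwise structure or function privacy.

Optimality results under linearity assumptions are known for coded computing \cite{lcc} and homomorphic secret sharing \cite{fosli}. Our converse uses covers by unqualified sets, as in multiplicative secret sharing \cite{biw}. It also uses the discrepancy method of \cite{bns}, the telescoping entropy argument of \cite{pet,roche}, and Marton's coupling method \cite{marton}.

\section{$T$-Private Computation of Digitwise Encoded Data}

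\subsection{Scheme Construction}

Choose integers $E\ge1$, $h\ge0$, and $N\ge E+\Theta$, where $\Theta=T+Gh$. If $G=\infty$ we take $h=0$ and read $Gh$ as $0$. Set $K=N!$. We describe the scheme on one stripe.

\subsubsection{Storage}

The entry in row $m$ and column $k$ is cut into $E$ blocks $\xi_{mki}\in\{0,\ldots,p^b-1\}$, $0\le i<E$, in a way specified later. Write $\bxi_k$ for all blocks of column $k$.

For each $i$, partition $[K]$ into intervals of length $i+h+1\le N$. Let $f_{mki}\in\mathbb{Q}[z]$ be the polynomial of degree at most $i+h$ such that $f_{mki}(k')=\xi_{mk'i}$ for all $k'$ in the interval containing $k$. Server $n$ stores $f_{mki}(-n)$, once for each row, block index, and interval.

The stored numbers are integers of absolute value at most $N(K+N)^Np^b$. The $N$ servers together determine each $f_{mki}$, so the encoding is injective. The number of digits stored per row is at most
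\begin{equation}\label{eq:storage}
NK\big(b+O(N^2\ln N)\big)\sum_{i=0}^{E-1}\frac1{i+h+1}.
\end{equation}

\subsubsection{Query Spaces}

Introduce a variable $\Xi_{mi}$ of \emph{weight} $i+h$ for each block of a column. Let $\cG_w$ be the group of integer polynomials in these variables whose monomials have total weight at most $w$. If $h=0$, we allow the dependence on the weight-zero variables to be arbitrary. That is, we take polynomials in the other variables whose coefficients are functions $\{0,\ldots,p^b-1\}^M\to\Z$. In either case $\cG_w$ is a free abelian group of finite rank.

Put $\bff_k(z)=(f_{mki}(z))_{m,i}$. For $\Phi\in\cG_w$, the polynomial $\Phi(\bff_k(z))$ has degree at most $w$. Its value at $k$ is $\Phi(\bxi_k)$. Its value at $-n$ is an integer which server $n$ can compute from $\Phi$.

\subsubsection{One Iteration}

An iteration has public integer parameters $0\le w<N-T$, $P\ge1$, and $d\ge1$, and a private input $\Phi\in\cG_w$. Let $F=N-T-w$ and define
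\begin{equation}
\Delta_k=(N!)^2\prod_{n=1}^N(k+n),\qquad\Delta=\max_{k\in[K]}\Delta_k.
\end{equation}
Partition $[K]$ into intervals of length $F$, and do the following for each interval $\cK$. Let $\ell_k$, $k\in\cK$, be its Lagrange basis polynomials, and let $Z(z)=\prod_{k\in\cK}(z-k)$. The user draws $\Psi_{kt}$ independently and uniformly from a set of representatives of $\cG_w/P\cG_w$, and forms
\begin{equation}
\rho_k(z)=\Delta_k\ell_k(z)\Phi+Z(z)\sum_{t=0}^{T-1}z^t\Psi_{kt},\qquad k\in\cK.
\end{equation}
Server $n$ receives the classes of the $\rho_k(-n)$ in $\cG_w/P\cG_w$. It computes
\begin{equation}
a_n=\sum_{k\in\cK}\rho_k(-n)\big(\bff_k(-n)\big)\bmod P,\qquad0\le a_n<P,
\end{equation}
and returns only the $d$-digit number $\lfloor p^da_n/P\rfloor$.

\subsection{Proofs of Correctness and $T$-Privacy}

\begin{lemma}\label{lem:iteration}
In one iteration, the distribution of the queries to any $T$ servers does not depend on $\Phi$. The user downloads $NKd/(N-T-w)$ digits and obtains, for each $k$, a number within $\Delta_kPp^{-d}$ of the set $\Delta_k\Phi(\bxi_k)+P\Z$.
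\end{lemma}
\begin{IEEEproof}
Let $|\cT|=T$ and $k\in\cK$. Let $g(z)=\sum_{t<T}g_tz^t$ interpolate the values
\[
g(-n)=\frac{\Delta_k\ell_k(-n)}{Z(-n)}=\frac{-\Delta_k}{(k+n)\prod_{k'\in\cK\setminus\{k\}}(k-k')}
\]
for $n\in\cT$. The last product divides $N!$, so these values are multiples of $N!$. The interpolation denominators $\prod_{n'\in\cT\setminus\{n\}}(n'-n)$ also divide $N!$. Hence $g\in\Z[z]$. For $n\in\cT$ we have
\[
\rho_k(-n)=Z(-n)\sum_t(-n)^t(\Psi_{kt}+g_t\Phi).
\]
The shifted masks are still independent and uniform modulo $P$, which proves privacy.

The polynomial $a(z)=\sum_{k\in\cK}\rho_k(z)(\bff_k(z))$ has degree at most $F+T-1+w=N-1$. It satisfies $a(-n)\equiv a_n\pmod P$ and $a(k)=\Delta_k\Phi(\bxi_k)$ for $k\in\cK$. Interpolating at $-1,\ldots,-N$ gives $a(k)=\sum_n\kappa_{kn}a(-n)$, with integers $\kappa_{kn}$ such that $\sum_n|\kappa_{kn}|\le N\prod_n(k+n)\le\Delta_k$. Thus $a(k)\equiv\sum_n\kappa_{kn}a_n\pmod P$, and the user knows each $a_n$ to within $Pp^{-d}$.
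\end{IEEEproof}

\begin{theorem}\label{thm:scheme}
Fix $E,h,N$ as above. For every $W$ there is a storage code over $\Z/p^W\Z$ with a $T$-PC scheme for every $M$. As $W\to\infty$, uniformly in $M$, the overhead is at most $\sigma_0+o(1)$ and the rate is at least $R_0-o(1)$, where
\begin{equation}\label{eq:params}
\sigma_0=\frac NE\sum_{i=0}^{E-1}\frac1{i+h+1},\quad
\frac1{R_0}=\frac1E\sum_{j=0}^{E-1}\frac N{N-\Theta-j}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $c$ be the least integer with $p^c>2\Delta$, and let $b=\lceil(W+c)/E\rceil$. View each entry as an integer in $[0,p^W)$ and write it as $\sum_ip^{ib}\xi_{mki}$. Lift $\phi$ to an integer polynomial of degree at most $G$, and substitute $X_m=\sum_ip^{ib}\Xi_{mi}$. A monomial $\Xi_{m_1i_1}\cdots\Xi_{m_gi_g}$ in the result has weight at most $\sum_si_s+Gh$, and its coefficient is divisible by $p^{b\sum_si_s}$. Hence, for $0\le j<E$, there is $\Phi_j\in\cG_{j+Gh}$ with
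\[
\Phi_j(\bxi_k)\equiv\phi(\bx_k)\pmod{p^{(j+1)b}}.
\]

For each $j$, run an iteration on $\Phi_j$ with $w=j+Gh$, $P=p^{(j+1)b}$, and $d=b+c$. The iterations use independent masks and all queries are sent at once, so the scheme is $T$-private.

Suppose the user knows $\Delta_k\phi(\bx_k)$ modulo $p^{jb}$, which is vacuous for $j=0$. The error in iteration $j$ is at most $\Delta p^{jb-c}<p^{jb}/2$. Rounding to the known residue class therefore gives $\Delta_k\phi(\bx_k)$ modulo $p^{(j+1)b}$. In the end it is known modulo $p^{Eb}$. Since $\Delta_k<p^c$ and $Eb\ge W+c$, this determines $\phi(\bx_k)$ modulo $p^W$. Finally $b/W\to1/E$, so (\ref{eq:params}) follows from (\ref{eq:storage}) and Lemma~\ref{lem:iteration}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem~\ref{thm:main}]
Take $h=\lfloor T/G\rfloor$ and $E=\lceil T\ln\mu\rceil$. Then $\Theta/E\le2/\ln\mu$ and $h+1\ge T/\mu$, so
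\[
\sum_{i<E}\frac1{i+h+1}\le1+\ln(2+\mu\ln\mu).
\]
With $N=E+\Theta$ we get $R_0>0$ and $\sigma_0\le\ln\mu+\ln\ln\mu+O(1)$, as required for (i).

For (ii), take $N=\lceil\lambda'E\rceil$ with $1<\lambda'<\lambda$. Then $\sigma_0<\lambda\ln\mu$ for large $\mu$, and
\begin{equation}\label{eq:integral}
\frac1{R_0}\longrightarrow\int_0^1\frac{dv}{1-v/\lambda'}=\lambda'\ln\frac{\lambda'}{\lambda'-1}.
\end{equation}
Now let $\lambda'\to\lambda$.
\end{IEEEproof}

\begin{example}
Let $G=\infty$, $T=3$, $N=5$, and $E=2$. The low half of each word is replicated, and the high halves are encoded in pairs. The scheme rests on the congruence
\[
\phi(\bx+p^b\mathbf{y})\equiv\phi(\bx)+p^b\,\nabla\phi(\bx)\cdot\mathbf{y}\pmod{p^{2b}}.
\]
Here $\sigma_0=15/4$ and $R_0=4/15$. Both improve on replication over four servers, which has overhead $4$ and rate $1/4$.

For $G=\infty$, $T=100$, $N=1000$, and $E=500$, we get $\sigma_0\approx13.6$ and $R_0\approx0.617$. The replicated scheme of \cite{karpuk} needs $101$ copies for a positive rate, and more than $260$ copies for this rate.
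\end{example}

\subsection{$T$-Private Computation of Smooth Real Functions}

For real data we reverse the order of the blocks, so that the most significant block is the replicated one.

\begin{theorem}\label{thm:real}
Fix $M$, $B>0$, $E$, and $N\ge E+T$, and set $h=0$. Let the data entries be numbers in $[0,1)$ with $W$ digits after the point. There are a storage code and a perfectly $T$-private scheme which compute all $\phi(\bx_k)$ to within $p^{-W}$, for every $\phi\in C^E([0,1]^M)$ whose partial derivatives of orders $0,\ldots,E$ are bounded by $B$ in absolute value. As $W\to\infty$, the overhead is at most $\sigma_0+o(1)$ and the rate is at least $R_0-o(1)$, with $\sigma_0,R_0$ as in (\ref{eq:params}).
\end{theorem}
\begin{IEEEproof}
Let $b=\lceil(W+c)/E\rceil$, with $c$ chosen below, and write each entry as $\sum_ip^{-(i+1)b}\xi_{mki}$. For $0\le j<E$, take the Taylor polynomial of $\phi$ of order $j$ about the point given by the blocks with $i=0$. The remainder is $O(p^{-(j+1)b})$.

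Expand this polynomial in the other blocks. A term of weight $w$ has size $O(p^{-wb})$, so we may discard the terms of weight greater than $j$. Round the remaining coefficients to multiples of $p^{-2Eb}$. The remaining monomials in the blocks are at most $p^{jb}$, so rounding costs $O(p^{-Eb})$. We obtain $\Phi_j\in\cG_j$ with
\[
|p^{-2Eb}\Phi_j(\bxi_k)-\phi(\bx_k)|\le(B'-1)p^{-(j+1)b},
\]
where $B'\ge B+1$ depends only on $M,E,B$. Choose an integer $c$ with $p^c>4\Delta B'$.

Run independent iterations on the $\Phi_j$ with $w=j$, $P=p^{2Eb-jb+c}$, and $d=b+c$. Dividing the output of iteration $j$ by $\Delta_kp^{2Eb}$ gives a number within $B'p^{-(j+1)b}$ of
\[
\phi(\bx_k)+(p^{c-jb}/\Delta_k)\Z.
\]
Suppose the user has an estimate of $\phi(\bx_k)$ with error at most $B'p^{-jb}$. For $j=0$, the estimate $0$ will do. The spacing above exceeds $4B'p^{-jb}$, so this estimate identifies the correct translate. The error thus drops to $B'p^{-(j+1)b}$, and finally to $B'p^{-Eb}\le p^{-W}$. Privacy, overhead, and rate follow as in Theorem~\ref{thm:scheme}.
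\end{IEEEproof}

\subsection{Remarks on Word Length and Upload Cost}

In Theorem~\ref{thm:scheme}, each block carries $O(N^2\ln N)$ extra digits. The values in (\ref{eq:params}) are therefore approached once $W\gg N^3\ln N$. The query spaces can be very large, but they do not depend on $L$, so the upload per stripe tends to zero as $L\to\infty$. The code can be made systematic by adding $K$ unqueried servers which hold the columns. This adds $1$ to the overhead and does not affect Theorem~\ref{thm:main}.

\section{Converse Bounds for Arbitrary Storage Codes}

Fix a storage code $\cC$ and assume $G\ge2$. For $S\subseteq[N]$, let $\nu_k(S)$ be the largest $\nu\in\{0,\ldots,W\}$ such that $\cC_S(\bu)$ determines the $k$th entry of $\bu\in\A^K$ modulo $p^\nu$. Thus $\nu_k(\emptyset)=0$ and $\nu_k([N])=W$.

\begin{definition}
Let $0\le j<W$. A set $S\subseteq[N]$ is \emph{blind to $(k,j)$} if there is a cover $S\subseteq\cT\cup S_1\cup\cdots\cup S_g$ with
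\begin{equation}\label{eq:blind}
|\cT|\le T,\qquad 0\le g<G,\qquad\sum_{i=1}^g\nu_k(S_i)\le j.
\end{equation}
\end{definition}

We first show that a blind set reveals almost nothing about digit $j$ of the output in column $k$. We then show that a code with small overhead has large blind sets.

\subsection{Blind Sets and Download Cost}

Put $G'=\min\{G-1,N\}$. By discarding redundant sets and adding empty ones, we may assume $g=G'$ in (\ref{eq:blind}). For $M\ge r^2(G'+1)$, consider the $r$ polynomials in disjoint variables
\begin{equation}
\phi_a=\sum_{t=1}^rX_{a,t,0}X_{a,t,1}\cdots X_{a,t,G'},\qquad a\in[r].
\end{equation}
They have degree at most $G$. Let $Q^a$ and $A^a$ be the queries and responses for $\phi_a$. Let $V^a_{kj}$ be the list, over all $L$ stripes, of digit $j$ of $\phi_a(\bx_k)$. Let $\bar V^a_{kj}$ consist of the lower digits of these values, together with all values of $\phi_a$ on the other columns.

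\begin{lemma}\label{lem:blind}
There are numbers $\delta_r\to0$, depending only on $\cC$ and $G$, with the following property. For every $T$-PC scheme with $M\ge r^2(G'+1)$ and every $S$ blind to $(k,j)$,
\begin{equation}
\frac1r\sum_{a=1}^rH(V^a_{kj}\mid A^a_S,Q^a,\bar V^a_{kj})\ge L-\delta_r(L+D).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a cover as in (\ref{eq:blind}) with $g=G'$. Let $\iota$ range over the $rL$ pairs consisting of an index $a$ and a stripe. The output vector for $\iota$ is
\[
V_\iota=\sum_{t=1}^r\bu_{\iota t0}\star\bu_{\iota t1}\star\cdots\star\bu_{\iota tG'}\in\A^K,
\]
where the $\bu_{\iota ti}$ are independent uniform data rows. We say that $\bu_{\iota ti}$ has \emph{type} $i$. Put $V=(V_\iota)_\iota$, and let $J=p^j\A\,\mathbf{e}_k\subseteq\A^K$, where $\mathbf{e}_k$ is the $k$th unit vector. For an additive character $\chi=(\chi_\iota)_\iota$ of $(\A^K)^{rL}$, let $|\chi|$ count the $\iota$ for which $\chi_\iota$ is non-trivial on $J$.

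\emph{Step 1: a correlation bound.} Let $\Omega=\Omega_1\cap\cdots\cap\Omega_{G'}$, where the event $\Omega_i$ is determined by $Y_{S_i}$. We claim that
\begin{equation}\label{eq:corr}
|\Ex\,\chi(V)1_\Omega|\le\zeta^{r|\chi|},\quad\zeta=(1-p^{-2KWG'})^{2^{-G'}}<1.
\end{equation}
Condition on all rows not of types $1,\ldots,G'$. For each $i\in[G']$, condition also on $\cC_{S_i}(\bu)$ for every row $\bu$ of type $i$. The collections $U_i$ of rows of type $i$ remain independent, and $\Omega_i$ no longer depends on $U_i$. Apply (\ref{eq:bns}) and remove the conditioning by Jensen's inequality. Multilinearity and independence of the rows give
\begin{equation}\label{eq:factor}
|\Ex\,\chi(V)1_\Omega|^{2^{G'}}\le\prod_\iota\big(\Ex\,\chi_\iota(\bu_0\star\bd_1\star\cdots\star\bd_{G'})\big)^r.
\end{equation}
Here $\bu_0,\bd_1,\ldots,\bd_{G'}$ are independent and $\bu_0$ is uniform. Also $\bd_i=\bu-\bu'$, where $\bu$ is uniform and $\bu'$ is uniform subject to $\cC_{S_i}(\bu')=\cC_{S_i}(\bu)$.

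Averaging over $\bu_0$ shows that each expectation on the right of (\ref{eq:factor}) is the probability that $\chi_\iota$ is trivial on the subgroup $\A^K\star\bd_1\star\cdots\star\bd_{G'}$. Since $\nu_k(S_i)<W$, some admissible pair $(\bu,\bu')$ makes the $k$th entry of $\bd_i$ a unit times $p^{\nu_k(S_i)}$. That pair has probability at least $p^{-2KW}$. If such a pair occurs for every $i$, then the subgroup contains $J$, by (\ref{eq:blind}). This proves (\ref{eq:corr}).

\emph{Step 2: an entropy bound.} Let $Z$ be a tuple of random variables, each a function of a single $Y_n$ with $n\in\bigcup_iS_i$. Let $\bar V$ be the class of $V$ modulo $J^{rL}$. It carries the same information as $(\bar V^a_{kj})_a$. Consider an event $\Omega'=\{Z=z,\bar V=\bar v\}$ of positive probability.

The event $\{Z=z\}$ has the form in Step 1. The indicator of $\{\bar V=\bar v\}$ is an average of unimodular multiples of characters trivial on $J^{rL}$. Multiplying $\chi$ by such a character does not change $|\chi|$. Hence (\ref{eq:corr}) also holds for $\Omega'$.

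On $\Omega'$, the vector $V$ lies in one coset of $J^{rL}$. Extend each character of $J^{rL}$ to the whole group, and put $\eps=r^{-1/2}$. Parseval's identity and the inequality $\min\{1,y\}^2\le y^\eps$ give
\begin{align*}
\sum_v\Pr[V=v\mid\Omega']^2
&=|J|^{-rL}\sum_\chi|\Ex[\chi(V)\mid\Omega']|^2\\
&\le|J|^{-rL}\Pr[\Omega']^{-\eps}(1+p^W\zeta^{\sqrt r})^{rL}.
\end{align*}
Shannon entropy is at least collision entropy. Averaging over $\Omega'$, we get
\begin{multline*}
H(V\mid Z,\bar V)\ge rL(W-j)-\eps H(Z,\bar V)\\
-rL\log(1+p^W\zeta^{\sqrt r}).
\end{multline*}
The digits above $j$ in column $k$ have entropy at most $rL(W-j-1)$, and $H(\bar V)\le rLKW$. Therefore
\begin{equation}\label{eq:entropy}
H\big((V^a_{kj})_a\mid Z,\bar V\big)\ge rL(1-\delta'_r)-\eps H(Z),
\end{equation}
where $\delta'_r=\eps KW+\log(1+p^W\zeta^{\sqrt r})\to0$.

\emph{Step 3: privacy.} The $Q^a_\cT$ all have the same distribution. We may thus sample $\mathbf{Q}=(Q^a)_a$, independently of the data, so that they coincide. The responses $A^a_\cT$ then coincide too, and we call them $A_\cT$. Let $Z=(A^a_n)_{a\in[r],\,n\in S\setminus\cT}$. We have $H(A_\cT\mid\mathbf{Q})\le D$ and $H(Z\mid\mathbf{Q})\le rD$. Applying (\ref{eq:entropy}) for each value of $\mathbf{Q}$ gives
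\begin{align*}
\sum_aH(V^a_{kj}\mid A^a_S,Q^a,\bar V^a_{kj})
&\ge H\big((V^a_{kj})_a\mid A_\cT,Z,\bar V,\mathbf{Q}\big)\\
&\ge rL(1-\delta'_r)-\eps rD-D.
\end{align*}
Take $\delta_r=\delta'_r+\eps+1/r$.
\end{IEEEproof}

\begin{lemma}\label{lem:download}
For each $k$, let $0\le\tau_{k0}\le\cdots\le\tau_{k,W-1}<1$. Then
\begin{equation}\label{eq:download}
\frac1{C(\cC)}\ge\frac1{KW}\sum_{k,j}\frac{\Pr[S(\tau_{kj})\text{ is blind to }(k,j)]}{1-\tau_{kj}}.
\end{equation}
In particular, $C(\cC)=0$ if $[N]$ is blind to some $(k,W-1)$.
\end{lemma}
\begin{IEEEproof}
Number the pairs $(k,j)$ as $e=1,\ldots,KW$ in order of increasing $\tau_{kj}$, breaking ties by increasing $j$. Fix a scheme and an index $a$, and drop the superscript $a$. Define
\[
F_e(\tau)=\frac{\Ex\, H(A\mid A_{S(\tau)},Q,V_{<e})}{1-\tau}.
\]
By Section~\ref{sec:concave}, $F_e$ is non-increasing and $F_1\le D$. Since $A$ and $Q$ determine $V_e$,
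\[
F_e(\tau_e)=F_{e+1}(\tau_e)+\frac{\Ex\, H(V_e\mid A_{S(\tau_e)},Q,V_{<e})}{1-\tau_e}.
\]
Telescoping shows that $D$ is at least the sum of these fractions. For $e=(k,j)$, the variable $V_{<e}$ is a function of $\bar V_{kj}$. Averaging over $a$ and using Lemma~\ref{lem:blind}, we get $D\ge\Sigma\cdot(L-\delta_r(L+D))$, where $\Sigma$ is the sum in (\ref{eq:download}). Hence
\[
D/L\ge\Sigma(1-\delta_r)/(1+\delta_r\Sigma)
\]
for every $L$. As $M\to\infty$ we may let $r\to\infty$, which proves (\ref{eq:download}). If $[N]$ is blind to $(k,W-1)$, then so is every subset, and we let $\tau_{k,W-1}\to1$.
\end{IEEEproof}

\subsection{The Storage Cost of a Digit}

For $0\le\alpha<1$, define
\begin{equation}
s_k(\alpha)=\sup_{0<\tau\le1}\frac{\Pr[\nu_k(S(\tau))>\alpha W]}{\tau},
\end{equation}
and put $\sigma_k=\int_0^1s_k(\alpha)\,d\alpha$. The value $s_k(\alpha)$ lies in $[1,N]$ and depends on $\alpha$ only through $\lfloor\alpha W\rfloor$.

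\begin{lemma}\label{lem:storage}
We have $\sigma(\cC)\ge\frac1K\sum_k\sigma_k$.
\end{lemma}
\begin{IEEEproof}
Let $\bu\in\A^K$ be uniform. Its digits $u_e$, indexed by $e=(k,i)$, are independent and uniform. Choose any $\tau_e\in(0,1]$ and number the digits in order of increasing $\tau_e$. The function
\[
F_e(\tau)=\Ex\, H(\cC_{S(\tau)}(\bu)\mid u_{<e})/\tau
\]
is non-increasing, and $F_1\le\sum_n\log|\Gamma_n|$. Moreover,
\[
F_e(\tau_e)=F_{e+1}(\tau_e)+\Ex\, I(\cC_{S(\tau_e)}(\bu);u_e\mid u_{<e})/\tau_e.
\]
The mutual information equals $1$ whenever $\nu_k(S(\tau_e))>i$. Telescoping gives
\[
KW\sigma(\cC)\ge\sum_{e=(k,i)}\Pr[\nu_k(S(\tau_e))>i]/\tau_e.
\]
Now take the supremum over each $\tau_e$.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $\alpha_i\in[0,1)$ and $\eps_i\in(0,1/2)$ for $1\le i\le g$. Suppose $\tau\in[0,1]$ satisfies $\tau\le\sum_i(1-2\eps_i)/s_k(\alpha_i)$. Then there are random sets $S_i$, jointly distributed with $S(\tau)$, such that $\nu_k(S_i)\le\alpha_iW$ always and
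\begin{equation}
\Ex\,\big|S(\tau)\setminus(S_1\cup\cdots\cup S_g)\big|\le\sum_i\eps_i^{-2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\tau=\sum_i\tau_i$ with $0\le\tau_i\le(1-2\eps_i)/s_k(\alpha_i)$. We can split $S(\tau)$ at random into parts distributed as the $S(\tau_i)$. It therefore suffices to treat $g=1$, and we drop the index from $\alpha_1$ and $\eps_1$.

Put $\theta=(1-\eps)/s_k(\alpha)$, so that $\tau\le(1-\eps)\theta$. The event $\nu_k(S(\theta))\le\alpha W$ has probability at least $\eps$. Let $S_1$ be distributed as $S(\theta)$ conditioned on this event. Let $\pi_n$ be the conditional probability that $n\in S_1$, given $S_1\cap[n-1]$. With $\operatorname{kl}$ denoting binary relative entropy in nats, the chain rule gives
\[
\sum_n\Ex\operatorname{kl}(\pi_n\|\theta)\le\ln(1/\eps).
\]
The second derivative of $\operatorname{kl}(\cdot\|\theta)$ is at least $1/\theta$ on $(0,\theta]$. So for $\pi<\tau$,
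\[
\operatorname{kl}(\pi\|\theta)\ge\frac{(\theta-\pi)^2}{2\theta}\ge\frac{(\eps\theta+\tau-\pi)^2}{2\theta}\ge2\eps(\tau-\pi).
\]
Generate both sets sequentially from independent uniform $y_n\in[0,1]$, placing $n$ in $S(\tau)$ if $y_n<\tau$ and in $S_1$ if $y_n<\pi_n$. Then
\[
\Ex|S(\tau)\setminus S_1|=\sum_n\Ex(\tau-\pi_n)_+\le\frac{\ln(1/\eps)}{2\eps},
\]
which is at most $\eps^{-2}$.
\end{IEEEproof}

\subsection{Proof of the Converse in Theorem~\ref{thm:main}}

\begin{IEEEproof}[Proof of (ii)]
Suppose $\sigma(\cC)\le\lambda\ln\mu$. Fix $\eps\in(0,1/4)$, and let $\mu$ be large in terms of $\eps$ and $\lambda$. Averaging with respect to $d\alpha/\alpha$, we find $\alpha_k\in[\eps^{-3}/\mu,\eps]$ with
\[
m_k:=\alpha_ks_k(\alpha_k)\le\sigma_k/\ln(\eps^4\mu).
\]
By Lemma~\ref{lem:storage}, the mean of the $m_k$ is at most $\lambda+\eps$.

Let $g_{kj}$ be the largest integer with $g_{kj}\alpha_k<(j+1)/W$. Then $g_{kj}\le\eps^3\mu<G$. For small $\eta>0$, set
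\[
\tau_{kj}=\min\{1-\eta,\ g_{kj}(1-2\eps)/s_k(\alpha_k)\},
\]
which is non-decreasing in $j$. Apply Lemma~\ref{lem:cover} with $g_{kj}$ copies of $(\alpha_k,\eps)$. The resulting sets satisfy $\sum_i\nu_k(S_i)<j+1$. The expected number of uncovered servers is at most $\eps\mu\le\eps T$. By Markov's inequality, $S(\tau_{kj})$ is blind to $(k,j)$ with probability at least $1-\eps$.

For $j/W\le v<(j+1)/W$ we have $g_{kj}\alpha_k\ge(v-\eps)_+$. Put $c_\eps(v)=(1-2\eps)(v-\eps)_+$. Let $\omega(y)=1/(1-y)$ for $y<1$, and $\omega(y)=\infty$ otherwise. Lemma~\ref{lem:download}, with $\eta\to0$, gives
\begin{align*}
\frac1{C(\cC)}&\ge\frac{1-\eps}K\sum_k\int_0^1\omega\Big(\frac{c_\eps(v)}{m_k}\Big)dv\\
&\ge(1-\eps)\int_0^1\omega\Big(\frac{c_\eps(v)}{\lambda+\eps}\Big)dv.
\end{align*}
The second line holds because $m\mapsto\omega(c/m)$ is convex and non-increasing for $c\ge0$. The final bound does not depend on $\cC$. As $\eps\to0$ it tends to $\lambda\ln\frac\lambda{\lambda-1}$, by (\ref{eq:integral}).
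\end{IEEEproof}

\begin{IEEEproof}[Proof of (i)]
Suppose $C(\cC)>0$. Fix $k$, and write $s=s_k$ and $\Lambda=\ln\mu$. For any finite list of pairs $(\alpha_i,\eps_i)$ as in Lemma~\ref{lem:cover},
\begin{equation}\label{eq:nocover}
\sum_i\alpha_i<1,\ \ \sum_i\eps_i^{-2}\le\mu\ \ \Longrightarrow\ \ \sum_i\frac{1-2\eps_i}{s(\alpha_i)}<1.
\end{equation}
Otherwise that lemma applies with $\tau=1$, and some outcome leaves at most $\mu\le T$ servers uncovered. The list has at most $\mu/4<G$ terms. So $[N]$ would be blind to $(k,W-1)$, contrary to Lemma~\ref{lem:download}.

We first treat $32/\mu\le\alpha<1$. Define
\[
\eps(\alpha)=\sqrt{\frac2{\alpha\mu}}\le\frac14,\qquad\psi(\alpha)=\frac{1-2\eps(\alpha)}{\alpha s(\alpha)}.
\]
Applying (\ref{eq:nocover}) to $\lceil1/\alpha\rceil-1$ copies of $(\alpha,\eps(\alpha))$ gives $(1-\alpha)\psi(\alpha)<1$. Let $\psi^*$ be the supremum of $\psi$ on $[32/\mu,1/\Lambda]$, and put $\gamma=1-\psi^*+3/\Lambda$. For large $\mu$ we have $\psi^*\le1+2/\Lambda$, so $\gamma\ge1/\Lambda$.

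On $[32/\mu,1/\Lambda]$ we have $1/\psi\ge2-\psi^*=1+\gamma-3/\Lambda$. On $[1/\Lambda,1)$ we have $1/\psi(\alpha)\ge1-\alpha$. Since $\int_{32/\mu}^1\eps(\alpha)\,d\alpha/\alpha\le1/2$, it follows that
\begin{align}
\int_{32/\mu}^1s(\alpha)\,d\alpha
&\ge(1+\gamma-3/\Lambda)(\Lambda-\ln\Lambda-O(1))\nonumber\\
&\qquad+\ln\Lambda-O(1)\nonumber\\
&\ge\Lambda+\gamma\Lambda/2-O(1).\label{eq:high}
\end{align}

Next we show that
\begin{equation}\label{eq:low}
\int_0^{1/\mu}s(\beta)\,d\beta\ge\ln(1/\gamma)-O(1).
\end{equation}
This is trivial if $\gamma>1/64$, so assume $\gamma\le1/64$. Choose $\alpha\in[32/\mu,1/\Lambda]$ with $\psi(\alpha)\ge1-\gamma+1/\Lambda$. For $64\le x\le1/\gamma$, put
\[
\beta=\gamma x/\mu,\qquad y=\gamma x^{1/3},\qquad\eps'=\sqrt2\,x^{-1/3}.
\]
Then $\beta\le1/\mu\le\gamma$, $y\le1/16$, and $\eps'<1/2$. Take $\lceil(1-y)/\alpha\rceil-1$ copies of $(\alpha,\eps(\alpha))$ and $\lfloor y/\beta\rfloor$ copies of $(\beta,\eps')$. The first coordinates sum to less than $1$, and each of the two families contributes at most $\mu/2$ to $\sum_i\eps_i^{-2}$. So (\ref{eq:nocover}) applies.

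The first family contributes at least
\[
(1-y-1/\Lambda)(1-\gamma+1/\Lambda)\ge1-y-\gamma
\]
to the last sum in (\ref{eq:nocover}). The second family therefore contributes less than $y+\gamma$. As $\lfloor y/\beta\rfloor\beta\ge y-\gamma$, we obtain
\[
\beta s(\beta)\ge(1-2\eps')\frac{y-\gamma}{y+\gamma}\ge1-5x^{-1/3}.
\]
Integrating against $d\beta/\beta=dx/x$ proves (\ref{eq:low}).

Finally, add (\ref{eq:high}) and (\ref{eq:low}) to get
\[
\sigma_k\ge\Lambda+\ln\Lambda+\big(\gamma\Lambda/2-\ln(\gamma\Lambda)\big)-O(1).
\]
The bracket is positive and all implied constants are absolute. Lemma~\ref{lem:storage} completes the proof.
\end{IEEEproof}

\subsection{Data over Finite Fields}

The same lemmas show that no comparable saving exists over the alphabets of \cite{karpuk,raviv,zhu}.

\begin{theorem}\label{thm:field}
In the model of Section~\ref{sec:model}, replace $\A$ by a finite field $\mathbb{K}$, with $W=1$ and logarithms to base $|\mathbb{K}|$. If $G\ge2$ and $C(\cC)>0$, then $\sigma(\cC)\ge\frac12\lfloor\mu/16\rfloor$. If also $G=\infty$, then $\sigma(\cC)\ge T+1$, which replication attains.
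\end{theorem}
\begin{IEEEproof}
Regard a field element as one digit. Let $\nu_k(S)$ be $1$ if $\cC_S$ determines the $k$th entry, and $0$ otherwise. Lemmas~\ref{lem:blind}--\ref{lem:cover} and (\ref{eq:nocover}) hold with the same proofs, with $|\mathbb{K}|$ in place of $p$ in cardinalities and with $J=\mathbb{K}\mathbf{e}_k$. Indeed, the valuation argument in Step 1 now says only that a product of non-zero elements is non-zero.

Applying (\ref{eq:nocover}) to $\lfloor\mu/16\rfloor$ copies of $(0,1/4)$ gives $s_k(0)\ge\frac12\lfloor\mu/16\rfloor$. Now let $G=\infty$. At least $T+1$ servers must each determine the $k$th entry alone, since otherwise the remaining servers, taken as singletons, show that $[N]$ is blind to $(k,0)$. Hence
\[
s_k(0)\ge\lim_{\tau\to0}\frac{1-(1-\tau)^{T+1}}\tau=T+1.
\]
Both bounds follow from Lemma~\ref{lem:storage}. Replication on $T+1$ servers achieves rate $1/(T+1)$ by \cite{karpuk}.
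\end{IEEEproof}

Over $\Z/p^W\Z$, the same bound on $s_k(0)$ gives $\sigma(\cC)\ge\lfloor\mu/16\rfloor/(2W)$ whenever $C(\cC)>0$. Long words are therefore necessary for logarithmic overhead.

\section{Conclusions and Future Work}

We have shown that integers modulo a high prime power can be stored so that polynomials of any degree are $T$-privately computable at a constant rate with overhead $O(\ln T)$. For one-round schemes on row-wise codes with many rows, we found the minimum overhead up to an additive constant, and the limiting capacity at overhead $\lambda\ln\min\{G,T\}$. The construction extends to smooth functions of high-precision real data.

Three questions remain. First, our converse fixes the code before the number of rows grows. A bound uniform in the code would be stronger, and might also give a converse for real data. Second, the word length required by our scheme is well above our lower bound, and the tradeoff at a prescribed word length is unknown. Third, we have ignored upload cost, and it would be useful to have short queries for functions with short descriptions.

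\end{document}
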